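# Graph Resistance and Learning from Pairwise Comparisons Without a Transition Period

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of item qualities from Bradley–Terry–Luce comparisons on a graph. Hendrickx, Olshevsky and Saligrama showed that the error is governed by electrical resistance once the number $k$ of comparisons per edge passes a threshold, which is typically polynomial in the size of the graph. They asked what happens before that threshold. We prove that, on every connected graph and for every $k\ge1$, a polynomial-time estimator has relative error $O(\sqrt{b\,\Omega_{\max}/k})$. Here $\Omega_{\max}$ is the largest resistance and $b$ bounds the quality ratios. The number of items does not enter, even through a logarithm. We also show that each quality ratio can be estimated with asymptotically normal error and exactly the Cramér–Rao variance whenever the largest resistance, measured in Fisher information, tends to zero. This condition is already necessary for every ratio to be estimated consistently.

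## 1 Introduction

Suppose that we want to learn the qualities of many items, and can only observe noisy contests between pairs that are adjacent in a given graph. Hendrickx, Olshevsky and Saligrama (2019) found that, when every contest is repeated many times, the attainable accuracy is determined by the electrical resistance of the graph. Their simulations showed the same scaling after very few repetitions, and they left a non-asymptotic theory as an open problem.

Few repetitions are the rule in applications, and this regime is qualitatively different. In a large sparse graph some items win all their contests, so the maximum likelihood estimator does not exist. Any local repair introduces a bias, which can accumulate across the graph. *Our goal is to decide whether resistance still determines the error when the number of comparisons is as small as the resistance itself allows.* We show that it does, on every graph.

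### 1.1 Formal problem statement

Let $G=(V,E)$ be a connected graph on $n$ items with unknown qualities $w_i>0$. Each edge is compared $k$ times. The comparisons are independent, and $i$ beats $j$ with probability $w_i/(w_i+w_j)$. This is the Bradley–Terry–Luce (BTL) model. Theorems 1–3 also allow the number of comparisons to vary between edges.

We estimate the ratios $\rho_{st}=w_s/w_t$, and the whole vector $w$ up to scale. The error of a vector estimate $\widehat W$ is $|\sin(\widehat W,w)|$. We write $b$ for an upper bound on $\max_{i,j}w_i/w_j$.

Let $\Omega_{st}$ be the effective resistance of $G$ with unit resistors, and let $\Omega_{\max}$ and $\Omega_{\rm avg}$ be its maximum and average over pairs. Let $R_{st}$ be the effective resistance when each individual comparison of $i$ and $j$ has conductance $w_iw_j/(w_i+w_j)^2$, and set $R_{\max}=\max_{s,t}R_{st}$. The Laplacian of this second network is the Fisher information of $\log w$, so $R_{st}$ is the Cramér–Rao bound for $\log\rho_{st}$. With $k$ comparisons per edge,
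$$4\Omega_{st}/k\le R_{st}\le 4b\,\Omega_{st}/k. \tag{1}$$

### 1.2 Literature review

Negahban, Oh and Shah (2017) and Shah et al. (2016) bounded the error using Laplacian eigenvalues. Hendrickx et al. (2019) introduced resistance bounds, and their 2020 paper found the minimax rate for large $k$. Chen (2023) proved pairwise resistance bounds for maximum likelihood under additional conditions on the graph and the sample size. Gao, Shen and Zhang (2023) proved asymptotic normality on Erdős–Rényi graphs of polylogarithmic degree.

The most recent results for general graphs use the spectral gap $\lambda_2$ of the Laplacian weighted by comparison counts. For bounded $b$, Yang and Ma (2026) obtain entrywise error $O(\log^{3/2}n/\sqrt{\lambda_2})$ when $\lambda_2\gtrsim\log n$. Han, Luo and Xu (2026) obtain pairwise error $O(\sqrt{R_{st}\log n}+\log^2n/\lambda_2)$ when $\lambda_2\gg\log^2n$, and asymptotic normality when $\lambda_2^2R_{st}\gg\log^4n$. On bounded-degree graphs, these results require $k$ to grow with $n$.

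Our proof also draws on statistical mechanics. The quantity $\mathcal S_J$ in Section 2 is the spin stiffness of the XY model. Order in that model on lattices goes back to Fröhlich, Simon and Spencer (1976), and its connection to estimation to Abbe et al. (2018) and Garban and Spencer (2022). Easo, Severo and Tassion (2024) showed that uniformly bounded resistance suffices for percolation. We do not use these results. Our main outside input is the theory of Lorentzian polynomials of Brändén and Huh (2020).

### 1.3 Our approach

Let $D\in\mathbb Z^V$ record the number of wins of each item. Let $N(d)$ be the number of ways to assign winners to all the comparisons so that the win vector is $d$. Our basic estimator is
$$\widehat\rho_{st}=\frac{N(D-\mathbf e_s+\mathbf e_t)}{N(D)}. \tag{2}$$
It is a close relative of the conditional maximum likelihood estimator (Andersen, 1970). The law $P$ of $D$ satisfies $P(d)\propto N(d)\prod_vw_v^{d_v}$, so
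$$\frac{\widehat\rho_{st}}{\rho_{st}}=\frac{P(D-\mathbf e_s+\mathbf e_t)}{P(D)}. \tag{3}$$
We must therefore show that moving one win from $s$ to $t$ barely changes the probability of the entire win vector.

For tail bounds we use the standard median device. Given an integer $q\ge1$, assign each comparison independently and uniformly to one of $4q-1$ groups. Compute (2) within each group, and let $\widehat\rho^{(q)}_{st}$ be the median. To estimate $w$, choose $t$ minimizing $\sum_v\Omega_{vt}$ and put $\widehat W_v=\widehat\rho^{(q)}_{vt}$.

Suppose there are $m$ comparisons. Then $N(d)\prod_vd_v!$ is the permanent of an $m\times m$ zero–one incidence matrix, with one row per comparison and $d_v$ columns for item $v$. The algorithm of Jerrum, Sinclair and Vigoda (2004) approximates it within a factor $1\pm1/m$, with failure probability $\delta$, in time polynomial in $m$ and $\log(1/\delta)$. Since $R_{st}\ge4/m$, this accuracy preserves the high-probability bounds and the limit theorem below.

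### 1.4 Our contribution

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *If $qR_{\max}\le c$, then for all $s,t$,*
$$\Big(\mathbb E\,\big|\widehat\rho^{(q)}_{st}/\rho_{st}-1\big|^{2q}\Big)^{1/2q}\le C\sqrt{qR_{st}}.$$

This gives a bound in terms of $\Omega_{\max}$ with no transition period.

**Corollary 1.** *Let $\delta\in(0,1/3)$ and $q=\lceil\log(1/\delta)\rceil$. For every connected graph and every $k\ge1$, with probability at least $1-\delta$,*
$$\sin^2(\widehat W,w)\le C\,\frac{b\,\Omega_{\max}\log(1/\delta)}{k}.$$
*If $k\ge Cb\,\Omega_{\max}\log(1/\delta)$, the same holds with $b^3\Omega_{\rm avg}$ in place of $b\,\Omega_{\max}$.*

The estimator (2) also attains the best constant.

**Theorem 2.** *Along any sequence of graphs, comparison counts, qualities and pairs $s\ne t$ for which $R_{\max}\to0$,*
$$\frac{\log\widehat\rho_{st}-\log\rho_{st}}{\sqrt{R_{st}}}\ \Longrightarrow\ \mathcal N(0,1).$$

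A standard two-point argument gives the matching lower bound.

**Theorem 3.** *For every comparison design, every $w$, every $s\ne t$ and every $\delta\in(0,1/8]$, there is $w'$ with $w\le w'\le2w$ such that the following holds. For any estimator $\widetilde\rho$, under at least one of $w$ and $w'$, the error in $\log\widetilde\rho$ is at least $c\min\{1,\sqrt{R_{st}\log(1/\delta)}\}$ with probability at least $\delta$.*

Take $q=1$ in Theorem 1 and constant $w$ in Theorem 3. It follows that, for every connected graph, every $k\ge1$ and every $b\ge2$,
$$c\min\Big\{1,\frac{\Omega_{\max}}k\Big\}\le\inf_{\widetilde\rho}\,\sup_w\,\max_{s,t}\ \mathbb E\min\Big\{1,\Big(\frac{\widetilde\rho_{st}}{\rho_{st}}-1\Big)^2\Big\}\le C\min\Big\{1,\frac{b\,\Omega_{\max}}k\Big\}.$$
The supremum is over qualities with ratios at most $b$.

*Thus, for fixed $b$, the worst-pair risk tends to zero if and only if $k/\Omega_{\max}\to\infty$. In that case every ratio can be estimated at its Cramér–Rao bound.*

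### 1.5 Comparison to previous work

The table gives the order of $k$ required by each guarantee, for fixed $b$ and $\delta$. The last column cannot be improved for the worst-pair risk.

| Graph | Hendrickx et al. (2019) | Condition $\lambda_2\gtrsim\log n$ | Theorem 1 |
|---|---|---|---|
| Line | $n\log^2n$ | $n^2\log n$ | $n$ |
| 2D grid | $n\log^2n$ | $n\log n$ | $\log n$ |
| 3D grid | $n\log^2n$ | $n^{2/3}\log n$ | $1$ |
| Bounded-degree expander | $n\log^2n$ | $\log n$ | $1$ |
| Star | $\log^2n$ | $\log n$ | $1$ |

The spectral results control all items simultaneously. Theorem 1 does so too when $q$ is of order $\log n$. It then gives errors $O(\sqrt{R_{st}\log n})$ with no spectral remainder, provided $R_{\max}\log n\le c$.

Corollary 1 also reduces the factors $b^2$ and $b^4$ of Hendrickx et al. (2019) to $b$ and $b^3$. Their estimator remains much faster to compute.

### 1.6 Notation

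From now on $\mathcal E$ is a multiset of arbitrarily oriented edges $e=(i,j)$, with one edge per comparison unless stated otherwise. The incidence matrix $B$ has columns $\mathbf e_i-\mathbf e_j$. A vector $f\in\mathbb R^{\mathcal E}$ is a *circulation* if $Bf=0$.

The outcome $Y_e$ equals one if $i$ wins. It has mean $p_e$ and variance $c_e=p_e(1-p_e)$. The vectors $D$ and $BY$ differ by a constant. For $F\subseteq\mathcal E$, we write $D_F$ for the win vector of the comparisons in $F$.

A nonnegative sequence is *log-concave* if $a_la_{l'}\ge a_{l-1}a_{l'+1}$ for all $l\le l'$. A *Skellam variable* of variance $J\geq0$ is the difference of two independent Poisson variables of mean $J/2$. Its law is log-concave.

## 2 Proof of the algorithm performance (Theorem 1)

The idea is to show that much randomness remains around the cycles of the graph after $D$ is revealed. We first prove this for Skellam variables on the edges, and then transfer it to comparisons.

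For independent Skellam variables $\xi_e$ of variances $J_e$, and $u\in\mathbb R^{\mathcal E}$, define
$$\mathcal S_J(u)=\mathbb E\big[(u\cdot\xi)^2\,\big|\,B\xi=0\big].$$

Our first lemma is a consequence of the work of Brändén and Huh. The derivation is in Supplement B.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be independent log-concave integer random variables, almost surely only finitely many of them nonzero. Let $P$ be the law of $\sum_r\xi_r(\mathbf e_{i_r}-\mathbf e_{j_r})$. For every $d\in\mathbb Z^V$:*

*(a) the matrix $\big(P(d-\mathbf e_v-\mathbf e_{v'})\big)_{v,v'}$ has at most one positive eigenvalue;*

*(b) for $i\neq j$, the sequence $l\mapsto P(d+l(\mathbf e_i-\mathbf e_j))$ is log-concave.*

The next lemma is the reason that $n$ does not appear in our results.

**Lemma 2.** *Consider a connected loopless multigraph with conductances $J_e>0$ and effective resistances $R^J$. Suppose that $\max_vR^J_{vt}\le1/24$ for some vertex $t$. Then, for every $u$ and every nonzero circulation $f$,*
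$$\mathcal S_J(u)\ge\frac{(u\cdot f)^2}{\sum_{e=(i,j)}(f_e^2/J_e)\,(1+12R^J_{it}+12R^J_{jt})}.$$

*Proof.* **Step 1: a random family of coins.** Put $\kappa_e=J_e/2$. Let $\Pi$ be a Poisson process of points $\lambda=(e,\tau)\in\mathcal E\times(0,1)$ with intensity
$$\frac{\kappa_e\,d\tau}{\tau(1-\tau)}.$$
Give each point an independent Bernoulli($\tau$) variable $Y_\lambda$, and put $y_\lambda=\mathbf 1\{\tau>1/2\}$. The sum $\sum_{\lambda\in\Pi}\min(\tau,1-\tau)$ has finite moments. In particular, $Y_\lambda\neq y_\lambda$ for only finitely many points.

Fix $\eta\in(0,1)$, and take independent integers $\gamma_e$ with $\Pr(\gamma_e=l)\propto\eta^{|l|}$. Define
$$\Delta=\sum_{e=(i,j)}\Big(\gamma_e+\sum_{\lambda\in\Pi\text{ on }e}(Y_\lambda-y_\lambda)\Big)(\mathbf e_i-\mathbf e_j),$$
and let $P_\Pi$ be its law given $\Pi$. Below, $d$ ranges over integer vectors with sum zero.

For each edge we have $P_\Pi(d\pm(\mathbf e_i-\mathbf e_j))\ge\eta P_\Pi(d)$. Hence $P_\Pi$ is positive, and it changes by a factor of at most $\eta^{-n}$ under any shift $\mathbf e_v-\mathbf e_{v'}$. This is the only purpose of $\gamma$.

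Define the shift $S_vP(d)=P(d-\mathbf e_v+\mathbf e_t)$. For $\lambda=((i,j),\tau)$, put $A_\lambda=\tau S_i+(1-\tau)S_j$. Adding a point to $\Pi$ gives
$$P_{\Pi+\lambda}=T_\lambda A_\lambda P_\Pi,$$
where the translation $T_\lambda$ is $S_j^{-1}$ if $\tau\le1/2$ and $S_i^{-1}$ otherwise.

**Step 2: a positive kernel.** Fix $\Pi$ and $d$, and abbreviate
$$P=P_\Pi(d),\qquad h_\lambda=A_\lambda P_\Pi(d),\qquad H_{\lambda\lambda'}=A_\lambda A_{\lambda'}P_\Pi(d),\qquad K_{\lambda\lambda'}=\frac{h_\lambda h_{\lambda'}}{P\,H_{\lambda\lambda'}}.$$
We identify $((i,j),1)$ with $i$ and $((i,j),0)$ with $j$, so vertices may also serve as indices. Note that $H_{tt}=h_t=P$ and $H_{tv}=h_v$.

By Lemma 1(a), the Schur complement $(H_{vv'}-h_vh_{v'}/P)_{v,v'}$ is negative semidefinite. So there are Euclidean vectors $z_v$ with
$$1-1/K_{vv'}=z_v\cdot z_{v'}.$$
They satisfy $|z_v|<1$ and $z_t=0$. Set $z_\lambda=(\tau h_iz_i+(1-\tau)h_jz_j)/h_\lambda$. By bilinearity,
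$$K_{\lambda\lambda'}=(1-z_\lambda\cdot z_{\lambda'})^{-1}.$$

Write $\partial$ and $\partial'$ for the derivatives in $\tau$ and $\tau'$, and put $g=z_\lambda\cdot z_{\lambda'}$. Then
$$K^2\,\partial\partial'\log K=K^3\partial\partial'g+K^4\,\partial g\,\partial'g=\tfrac16\,\partial\partial'(K^2)+\tfrac23K^3\,\partial z_\lambda\cdot\partial'z_{\lambda'}.$$
The last term is a positive semidefinite kernel, because $K^3$ is a power series in $g$ with nonnegative coefficients. The term $\partial\partial'(K^2)$ telescopes along flows. Since $K_{st}=K_{tt}=1$, every $f$ with $Bf=\mathbf e_s-\mathbf e_t$ satisfies
$$\sum_{e,e'}f_ef_{e'}\iint K^2\,\partial\partial'\log K\;d\tau\,d\tau'\ \ge\ \tfrac16(K_{ss}^2-1). \tag{4}$$
The case $s=t$ covers circulations.

**Step 3: a positive quadratic form.** For bounded arrays $a_\lambda=a_\lambda(\Pi,d)$ and $a'_\lambda=a'_\lambda(\Pi,d)$, define
$$\langle a,a'\rangle=\mathbb E\sum_dP_\Pi(d)^2\sum_{\lambda,\lambda'\in\Pi}a_\lambda a'_{\lambda'}\operatorname{Cov}(Y_\lambda,Y_{\lambda'}\mid\Pi,\Delta=d).$$
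This form is positive semidefinite.

We evaluate it using the Mecke formula (Last and Penrose, 2017, Chapter 4). That formula replaces a sum over distinct points of $\Pi$ by an integral against the intensity, with those points added to $\Pi$. The translations $T_\lambda$ disappear when we sum over $d$. After these translations, Bayes' rule gives the following.

- In the configuration $\Pi+\lambda$, the probability of the conditioning event is $h_\lambda$. The conditional variance of $Y_\lambda$ is $\tau(1-\tau)h_ih_j/h_\lambda^2$.
- In the configuration $\Pi+\lambda+\lambda'$, the probability is $H=H_{\lambda\lambda'}$. The conditional covariance is $\tau(1-\tau)\tau'(1-\tau')$ times
$$\frac{H_{ii'}H_{jj'}-H_{ij'}H_{ji'}}{H^2}=\partial\partial'\log H=-\partial\partial'\log K.$$

All these ratios are bounded in terms of $\eta$ and $n$. The factors $\tau(1-\tau)$ cancel the singularity of the intensity, so all sums and integrals converge absolutely.

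For a flow $f$ with $Bf=\mathbf e_s-\mathbf e_t$, take the array
$$\widetilde f_\lambda(\Pi,d)=\frac{f_e}{\kappa_e}\left(\frac{T_\lambda P_{\Pi-\lambda}(d)}{P_\Pi(d)}\right)^2.$$
The ratio in parentheses becomes $P/h_\lambda$ in the first case above, and $h_{\lambda'}/H$ in the second. Therefore
$$\langle\widetilde f,\widetilde f\rangle=\mathbb E\sum_d\Big[\sum_e\frac{f_e^2}{\kappa_e}P^4\!\int_0^1\frac{h_ih_j}{h_\lambda^4}\,d\tau-P^2\sum_{e,e'}f_ef_{e'}\iint K^2\,\partial\partial'\log K\;d\tau\,d\tau'\Big]. \tag{5}$$

**Step 4: closing the inequality.** Put
$$Z=\mathbb E\sum_dP^2,\qquad M_v=\mathbb E\sum_d\frac{P^4}{h_v^2}<\infty.$$
Direct integration gives
$$\int_0^1\frac{h_ih_j}{h_\lambda^4}\,d\tau=\frac{h_i^{-2}+h_i^{-1}h_j^{-1}+h_j^{-2}}3\le\frac{h_i^{-2}+h_j^{-2}}2.$$
Moreover, $P^2K_{ss}^2=h_s^4/H_{ss}^2$ is a translate of $P^4/h_s^2$, so its expected sum is $M_s$. Combining (4) and (5) yields
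$$0\le\langle\widetilde f,\widetilde f\rangle\le\sum_{e=(i,j)}\frac{f_e^2}{J_e}(M_i+M_j)-\frac{M_s-Z}6. \tag{6}$$

Take $f$ to be the unit electrical current from $s$ to $t$, whose energy is $R^J_{st}$. Then $M_s-Z\le12R^J_{st}\max_vM_v$. Maximizing over $s$ and using $R^J_{st}\le1/24$ gives $\max_vM_v\le2Z$. Hence
$$M_s\le(1+24R^J_{st})\,Z\qquad\text{for all }s. \tag{7}$$

**Step 5: conclusion.** Now let $f$ be a circulation, and let $\bar u_\lambda=u_e$ for $\lambda$ on $e$. Since $\int_0^1h_ih_jh_\lambda^{-2}\,d\tau=1$, the diagonal part of $\langle\bar u,\widetilde f\rangle$ equals $Z\,(u\cdot f)$. The off-diagonal part is
$$\mathbb E\sum_d\sum_e\kappa_eu_e\int_0^1h_\lambda^2\;\partial\Big[\sum_{e'=(i',j')}f_{e'}\big(\log H_{\lambda i'}-\log H_{\lambda j'}\big)\Big]d\tau.$$
This vanishes because $Bf=0$. By Cauchy–Schwarz, (6) and (7),
$$\frac{2\langle\bar u,\bar u\rangle}Z\ge\frac{2Z\,(u\cdot f)^2}{\langle\widetilde f,\widetilde f\rangle}\ge\frac{(u\cdot f)^2}{\sum_e(f_e^2/J_e)(1+12R^J_{it}+12R^J_{jt})}. \tag{8}$$

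It remains to identify the left side. Given $\Pi$, take an independent copy $(Y',\gamma',\Delta')$, and set $\xi_e=\sum_{\lambda\text{ on }e}(Y_\lambda-Y'_\lambda)$. The numbers of points on $e$ marked $(1,0)$ and $(0,1)$ are independent Poisson variables of mean $\kappa_e$. So the $\xi_e$ are independent Skellam variables of variances $J_e$.

Given $\Pi$ and $\Delta=\Delta'=d$, the two copies remain independent and identically distributed. Thus
$$Z=\Pr(\Delta=\Delta'),\qquad2\langle\bar u,\bar u\rangle=\mathbb E[(u\cdot\xi)^2;\ \Delta=\Delta'].$$
Finally, $\Delta-\Delta'=B\xi+B(\gamma-\gamma')$. As $\eta\to0$, the left side of (8) therefore tends to $\mathcal S_J(u)$. ∎

Comparisons have bounded support, so they cannot be matched directly with Skellam variables. We will match them with Skellam variables on a *random subgraph*, and then remove this randomness using the next lemma.

Its proof is the duplication method of Ginibre (1970). Part (a) has a counterpart for lattice Gaussians (Regev and Stephens-Davidowitz, 2017). Part (b) plays the role that Wells' inequality plays in Dario and Garban (2023).

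**Lemma 3.** *Let the variances $J_e\ge0$ be arbitrary.*

*(a) For every $d$ of positive probability, $\operatorname{Var}(u\cdot\xi\mid B\xi=d)\ge\mathcal S_J(u)$.*

*(b) Write $\mathcal S(\beta)$ for $\mathcal S_J(u)$ as a function of one variance $J_e=\beta$. For $\epsilon\in[0,1]$,*
$$\epsilon\,\mathcal S(1)+(1-\epsilon)\,\mathcal S(0)\ge\mathcal S(\epsilon/8).$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. The pair $(\xi_e,\xi'_e)$ is a planar simple random walk after a Poisson($2J_e$) number $\nu_e$ of steps. Given $\nu$, the vectors $r=\xi+\xi'$ and $r'=\xi-\xi'$ are therefore independent and identically distributed. For any $\varphi$ of polynomial growth,
$$\mathbb E[\varphi(r)\varphi(r')]=\mathbb E\big(\mathbb E[\varphi(r)\mid\nu]\big)^2\ge0. \tag{9}$$
Also, $\exp(2J_e)$ times this quantity is a power series in $J_e$ with nonnegative coefficients.

For (a), take $\varphi(r)=(u\cdot r-\mu)\mathbf 1\{Br=d\}$, where $\mu=\mathbb E[u\cdot\xi\mid B\xi=d]$. Then
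$$\varphi(r)\varphi(r')=\big((u\cdot\xi-\mu)^2-(u\cdot\xi')^2\big)\,\mathbf 1\{B\xi=d,\ B\xi'=0\},$$
and (9) is the claim.

For (b), take this $\varphi$ with $d=0$ and $\mu=0$, and put $Z(\beta)=\Pr(B\xi=0)$. Differentiating an expectation in $\beta$ amounts to applying the operator
$$\mathcal Lg(\xi)=\tfrac12\big(g(\xi+1_e)+g(\xi-1_e)\big)-g(\xi),$$
where $1_e$ is the indicator vector of $e$. Apply $\mathcal L$ to $\varphi(r)\varphi(r')$ once in $\xi$ and once in $\xi'$, subtract, and take expectations. This gives
$$2Z(\beta)^2\,\mathcal S'(\beta)=\tfrac12\,\mathbb E[\psi(r)\psi(r')],\qquad\psi(r)=\varphi(r+1_e)-\varphi(r-1_e).$$
Hence $\exp(2\beta)Z(\beta)^2\mathcal S'(\beta)$ is nonnegative and nondecreasing.

By Fourier inversion, $Z$ is the average of $\exp\big(-\sum_eJ_e(1-\cos(\phi_i-\phi_j))\big)$ over angles $\phi$. So $Z$ is nonincreasing in $\beta$. It follows that $0\le\mathcal S'(\beta)\le8\,\mathcal S'(\beta')$ for $\beta\le\beta'\le1$. For $\beta\le1$, we obtain
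$$\mathcal S(\beta)-\mathcal S(0)=\beta\int_0^1\mathcal S'(\beta x)\,dx\le8\beta\,(\mathcal S(1)-\mathcal S(0)).$$
Take $\beta=\epsilon/8$. ∎

We next compare one coin with one Skellam variable.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $X$ be a log-concave integer variable, $Y$ a Bernoulli($p$) variable, and $\zeta$ a Skellam variable of variance one, all independent. If $g(X)$ is square integrable, then*
$$\mathbb E\operatorname{Var}(g(X)\mid X+Y)\ge\frac{p(1-p)}{C_0}\,\mathbb E\operatorname{Var}(g(X)\mid X+\zeta).$$

*Proof.* Put $a_l=\Pr(X=l)$, $g'_l=g(l+1)-g(l)$, and $Q=\sum_l\min(a_l,a_{l+1})(g'_l)^2$. The left side equals
$$\sum_l\frac{p(1-p)\,a_la_{l+1}}{pa_l+(1-p)a_{l+1}}\,(g'_l)^2\ge p(1-p)\,Q.$$
It suffices to predict $g(X)$ from $X+\zeta$ with mean squared error at most $C_0Q$.

Let $I$ be the maximal interval containing a mode of $a$ on which all consecutive ratios lie in $[1/4,4]$. By log-concavity, $a$ decays by a factor of at least four at each step away from $I$. Let $\pi$ be the nearest-point projection onto $I$. Our predictor is $g(\pi(X+\zeta))$.

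Suppose $x$ lies to the right of $I$. By Cauchy–Schwarz,
$$(g(x)-g(\pi x))^2\le\sum_{l=\pi x}^{x-1}2^{x-l}(g'_l)^2.$$
For $l\geq\max I$ we have $\sum_{x>l}a_x2^{x-l}\le4a_{l+1}$. The same argument applies on the left, so $\mathbb E(g(X)-g(\pi X))^2\le4Q$.

For a fixed integer $j$, the quantity $(g(\pi x)-g(\pi(x+j)))^2$ is at most $|j|\sum_l(g'_l)^2$. Here the sum runs over the steps $(l,l+1)$ of $I$ between $x$ and $x+j$. A given step occurs for $|j|$ values of $x$. Each of them satisfies $a_x\le a_{\pi x}\le4^{|j|}\min(a_l,a_{l+1})$. Hence
$$\mathbb E\big(g(\pi X)-g(\pi(X+\zeta))\big)^2\le\mathbb E[\zeta^24^{|\zeta|}]\,Q.$$
We may take $C_0=8+2\,\mathbb E[\zeta^24^{|\zeta|}]$, which is finite. ∎

Set $C_1=8C_0$. The next lemma completes the transfer. It holds for arbitrary win probabilities $p_e$.

**Lemma 5.** *Let $F$ contain each comparison independently with probability $\alpha$. Put $\xi_e=Y_e$ for $e\in F$, and $\xi_e=0$ for the other comparisons. Optionally, add one edge carrying an independent Skellam variable of variance one. Then, for every $u$,*
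$$\mathbb E\operatorname{Var}(u\cdot\xi\mid F,B\xi)\ge\mathcal S_J(u),$$
*where $J_e=\alpha c_e/C_1$ on the comparisons and $J_e=1$ on the optional edge.*

*Proof.* For independent log-concave edge variables, put $\mathcal M=\mathbb E\operatorname{Var}(u\cdot\xi\mid B\xi)$. We study its dependence on the law of one variable $\xi_e$, where $e=(i,j)$.

Let $O$ and $U$ be the contributions of the other edges to $B\xi$ and $u\cdot\xi$. The residual $U-\mathbb E[U\mid O]$ is orthogonal to every function of $(O,\xi_e)$. Therefore
$$\mathcal M(\xi_e)-\mathcal M(0)=\mathbb E\operatorname{Var}\big(\mathbb E[U\mid O]+u_e\xi_e\ \big|\ O+\xi_e(\mathbf e_i-\mathbf e_j)\big).$$

The observation reveals the line $d+\mathbb Z(\mathbf e_i-\mathbf e_j)$ containing $O$. Condition on this line, and write $O=d+X(\mathbf e_i-\mathbf e_j)$. By Lemma 1(b), $X$ is log-concave. The conditional variance above is that of $g(X)=\mathbb E[U\mid O]-u_eX$ given $X+\xi_e$. Lemma 4 now gives
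$$\alpha\,\mathcal M(Y_e)+(1-\alpha)\,\mathcal M(0)\ge\epsilon_e\,\mathcal M(\zeta)+(1-\epsilon_e)\,\mathcal M(0),\qquad\epsilon_e=\alpha c_e/C_0.$$

Apply this to each comparison in turn. We arrive at Skellam variables whose variances $J'_e$ are independent Bernoulli($\epsilon_e$) variables, with the optional edge unchanged. By Lemma 3(a), the resulting quantity is at least $\mathbb E\,\mathcal S_{J'}(u)$. Applying Lemma 3(b) to each comparison in turn shows that this is at least $\mathcal S_J(u)$. ∎

We now connect conditional variances to the estimator. Fix $s\ne t$ and a set of comparisons, which need not form a connected graph. Let $\mathcal D=(D_v)_{v\ne s,t}$, and let $\mu$ and $\sigma^2$ be the mean and variance of $D_s$ given $\mathcal D$. Write
$$L=\widehat\rho_{st}/\rho_{st},\qquad\ell(x)=\frac{(x-1)^2}{x+1}.$$
The following facts are proved by standard arguments in Supplement C.

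**Lemma 6.** *Given $\mathcal D$, the variable $D_s$ is distributed as a sum of independent Bernoulli variables, and*
$$\mathbb E[\ell(L)\mid\mathcal D]\le\frac{16}{1+\sigma^2}.$$
*If $\sigma>0$ and $\theta=\log L$, there is a number $\chi\in[D_s-\mu-1,\,D_s-\mu]$, of the same sign as $\theta$, such that*
$$\sigma^2\big(1-\exp(-|\theta|)\big)\le|\chi|\le\sigma^2\big(\exp|\theta|-1\big). \tag{10}$$

*Proof of Theorem 1.* Let $s\neq t$, and let $\zeta$ be an independent Skellam variable of variance one. For a set $F$ of comparisons, define
$$\Psi(F)=1-\mathbb E\operatorname{Var}\big(\zeta\ \big|\ D_F+\zeta(\mathbf e_s-\mathbf e_t)\big).$$
This function is nonnegative. It is nonincreasing in $F$, because further comparisons add independent noise to the observation.

Given the win counts of the other items, the best linear predictor of $\zeta$ has mean squared error $\sigma_F^2/(1+\sigma_F^2)$. For fixed $F$, Lemma 6 therefore gives
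$$\mathbb E\,\ell(L_F)\le16\,\mathbb E\frac1{1+\sigma_F^2}\le16\,\Psi(F). \tag{11}$$

Now let $F$ be one of our random groups, so that $\alpha=1/(4q-1)$. Apply Lemma 5 with the optional edge $(s,t)$, and with $u$ its indicator. For small enough $c$, all resistances $R^J$ are at most $C_1R_{\max}/\alpha\le1/24$.

Let $f$ send one unit along the optional edge and return it by the electrical current through the comparisons. Put $R'=C_1R_{st}/\alpha$. In the denominator of Lemma 2, the optional edge contributes at most $1+12R'$, and the comparisons contribute at most $2R'$. Thus
$$\mathbb E\,\Psi(F)\le1-\frac1{1+14R'}\le CqR_{st}. \tag{12}$$

Let $L_*$ be the median of $L_{F_1},\dots,L_{F_{4q-1}}$. The function $\ell$ decreases on $[0,1]$ and increases on $[1,\infty)$. So at least $2q$ groups have loss at least $\ell(L_*)$, and
$$\ell(L_*)^{2q}\le\sum_{|A|=2q}\ \prod_{g\in A}\ell(L_{F_g}).$$

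The factors are independent given the partition, and each obeys (11). The indicators $\mathbf 1\{e\in F_g\}$ are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative nonincreasing functions of disjoint sets of these indicators, the expectation of the product is at most the product of the expectations. Applying this to the $\Psi(F_g)$ and using (12) gives
$$\|\ell(L_*)\|_{2q}\le CqR_{st}.$$

Finally, $(x-1)^2\le\ell(x)(2+|x-1|)$ implies $(x-1)^2\le4\ell(x)+\ell(x)^2$. Since $qR_{st}\le c$, we conclude that $\|(L_*-1)^2\|_q\le CqR_{st}$. ∎

*Proof of Corollary 1.* If $qR_{\max}>c$, the first bound is trivial by (1). Otherwise, put $\omega_v=w_v^2/\|w\|_2^2$. Then
$$\sin^2(\widehat W,w)\le\frac{\|w_t\widehat W-w\|_2^2}{\|w\|_2^2}=\sum_v\omega_v\big(\widehat\rho^{(q)}_{vt}/\rho_{vt}-1\big)^2.$$
By Theorem 1, (1) and Minkowski's inequality, the $L^q$ norm of the right side is at most $C(qb/k)\sum_v\omega_v\Omega_{vt}$. This last sum is at most $\Omega_{\max}$. It is also at most $b^2\Omega_{\rm avg}$, by the choice of $t$ and the bound $\omega_v\le b^2/n$. Markov's inequality finishes the proof. ∎

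## 3 Proof of efficiency (Theorem 2)

The transfer in Lemma 5 loses a large constant factor. We recover it by applying that lemma to a very small random fraction of the comparisons. The use of orthogonal decompositions here is in the spirit of Artstein, Ball, Barthe and Naor (2004).

Write $\|u\|_c^2=\sum_ec_eu_e^2$. The next lemma says that fluctuations around cycles are almost uncorrelated with *every* function of the win vector.

**Lemma 7.** *Consider independent comparisons with arbitrary $p_e\in(0,1)$ on a connected multigraph. Suppose that $(c_ea_e)_e$ is a circulation, and let $X=\sum_ea_e(Y_e-p_e)$. Then*
$$\mathbb E\big(\mathbb E[X\mid D]\big)^2\le CR_{\max}\,\mathbb EX^2.$$

*Proof.* Outcomes on loops are independent of $D$, so we may discard them. Put $\alpha=24C_1R_{\max}$. The claim is trivial if $\alpha>1$, so assume $\alpha\le1$.

Let $\Phi=\mathbb E[X\mid D]$. Expand it in orthogonal products:
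$$\Phi=\sum_eu_e(Y_e-p_e)+\sum_{|A|\ge2}u_A\prod_{e\in A}(Y_e-p_e).$$
Let $u^\perp$ be the component of $u$ orthogonal to the range of $B^T$, in the inner product of $\|\cdot\|_c$. Then $f_e=c_eu^\perp_e$ is a circulation.

Let $F$ contain each comparison independently with probability $\alpha$. Lemmas 5 and 2, with this $f$, give
$$\mathbb E\operatorname{Var}\Big(\sum_{e\in F}u_eY_e\ \Big|\ F,D_F\Big)\ge\frac{\alpha}{2C_1}\,\|u^\perp\|_c^2. \tag{13}$$

On the other hand, $D$ is the sum of $D_F$ and an independent vector. So, for fixed $F$, the variable $\mathbb E[\Phi\mid(Y_e)_{e\in F}]$ is a function of $D_F$. It differs from $\sum_{e\in F}u_e(Y_e-p_e)$ only by the terms with $A\subseteq F$ and $|A|\ge2$. Each such term is present with probability at most $\alpha^2$. The left side of (13) is therefore at most $\alpha^2\,\mathbb E\Phi^2$, and
$$\|u^\perp\|_c^2\le2C_1\alpha\,\mathbb E\Phi^2.$$

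The vector $a$ is orthogonal to the range of $B^T$. Hence
$$\mathbb E\Phi^2=\mathbb E[\Phi X]=\sum_ec_eu^\perp_ea_e\le\|u^\perp\|_c\,\|a\|_c.$$
The last two displays give $\mathbb E\Phi^2\le2C_1\alpha\|a\|_c^2=48C_1^2R_{\max}\,\mathbb EX^2$. ∎

*Proof of Theorem 2.* Write $R=R_{st}$. Let $\phi$ be the voltage for the conductances $c_e$, with $\phi_s=1$ and $\phi_t=0$. Then $0\le\phi\le1$. Put
$$X=\sum_{e=(i,j)}(\phi_i-\phi_j)(Y_e-p_e)=\phi\cdot(D-\mathbb ED).$$
Its variance is $1/R$, which tends to infinity, and its summands are bounded by one. So $\sqrt R\,X\Rightarrow\mathcal N(0,1)$.

Merge $s$ and $t$. This does not increase any resistance, and it turns the current $c_e(\phi_i-\phi_j)$ into a circulation. The win vector of the merged graph carries the same information as $\mathcal D$. By Lemma 7, $\Phi=\mathbb E[X\mid\mathcal D]$ satisfies
$$R\,\mathbb E\Phi^2\le CR_{\max}. \tag{14}$$

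Given $\mathcal D$, the variables $X$ and $D_s$ differ by a constant. Thus $D_s-\mu=X-\Phi$, and
$$1-CR_{\max}\le R\,\mathbb E\sigma^2\le1.$$

We next show that $\sigma^2$ concentrates. Independence of the summands gives $\mathbb EX^4\le3/R^2+1/R$. A sum of independent Bernoulli variables has third and fourth cumulants bounded in absolute value by its variance. Lemma 6 therefore gives
$$\mathbb E[X^4\mid\mathcal D]\ge3\sigma^4-\sigma^2-4|\Phi|\sigma^2+6\Phi^2\sigma^2\ge3\sigma^4-2\sigma^2.$$
It follows that $R^2\,\mathbb E\sigma^4\le1+R$, and hence
$$\mathbb E(R\sigma^2-1)^2\le R+2CR_{\max}\longrightarrow0. \tag{15}$$

In (10) we have $\chi=X-\Phi+O(1)$. By (14) and (15), $\chi/\sigma^2\to0$ in probability. So $\theta\to0$ in probability, and $\theta=(1+o_P(1))\,\chi/\sigma^2$. Consequently,
$$\frac{\theta}{\sqrt R}=(1+o_P(1))\,\frac{\sqrt R\,(X-\Phi+O(1))}{R\sigma^2}=\sqrt R\,X+o_P(1).$$
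Since $\theta=\log\widehat\rho_{st}-\log\rho_{st}$, the theorem follows. ∎

## 4 Conclusion

For bounded quality ratios, we have determined the worst-pair minimax risk up to constants, on every graph and at every sample size. Whenever this risk tends to zero, a single estimator attains the Cramér–Rao variance for each pair.

Two questions remain. The first is computational: our estimator relies on approximate counting, and we do not know whether its guarantees can be reached in nearly linear time.

The second concerns a well-connected pair in a graph where $R_{\max}$ is large. The hypothesis on $R_{\max}$ cannot simply be replaced by one on $R_{st}$ for our estimator. For example, join $s$ and $t$ by $l^2$ disjoint paths of length $l$, with $k=1$ and equal qualities. Then $R_{st}=4/l$. Yet (2) is zero unless some path is a chain of wins from $s$ to $t$, which has probability at most $l^22^{-l}$. It would be interesting to characterize the pairwise risk on such graphs.

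## References

- E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.
- E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Stat. Soc. B*, 1970.
- S. Artstein, K. Ball, F. Barthe and A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*, 2004.
- P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 2020.
- Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
- P. Dario and C. Garban. Phase transitions for the XY model in non-uniformly elliptic and Poisson–Voronoi environments. arXiv:2311.16546, 2023.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.
- P. Easo, F. Severo and V. Tassion. Counting minimal cutsets and $p_c<1$. Preprint, 2024.
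- J. Fröhlich, B. Simon and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.*, 1976.
- C. Gao, Y. Shen and A. Y. Zhang. Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference*, 2023.
- C. Garban and T. Spencer. Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.*, 2022.
- J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, 1970.
- R. Han, Y. Luo and Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237, 2026.
- J. M. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.
- J. M. Hendrickx, A. Olshevsky and V. Saligrama. Minimax rate for learning from pairwise comparisons in the BTL model. *ICML*, 2020.
- M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.
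- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- S. Negahban, S. Oh and D. Shah. Rank Centrality: ranking from pairwise comparisons. *Oper. Res.*, 2017.
- O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 2017.
- N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- D. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 2011.
- Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

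## A Supplementary Information: proof of Theorem 3

Let $\phi$ be the voltage from Section 3. Put $w'_v=w_v\exp(\varepsilon\phi_v)$, where
$$\varepsilon=\min\Big\{\log2,\ \sqrt{R_{st}\log(1/(4\delta))}\Big\}.$$
Then $w\le w'\le2w$, and the two values of $\log\rho_{st}$ differ by $\varepsilon$.

Along the segment from $\log w$ to $\log w'$, the variance of comparison $e$ is at most $2c_e$. By Taylor's formula, the Kullback–Leibler divergence between the two laws is at most
$$\varepsilon^2\sum_ec_e(\phi_i-\phi_j)^2=\varepsilon^2/R_{st}.$$
By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), every test between them errs with probability at least $\frac14\exp(-\varepsilon^2/R_{st})\ge\delta$ under one of the two laws. Apply this to the test that selects the value of $\log\rho_{st}$ nearer to $\log\widetilde\rho$. Whenever that test errs, the estimation error is at least $\varepsilon/2$. ∎

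## B Supplementary Information: proof of Lemma 1

For a homogeneous polynomial $g=\sum_da_dx^d$ with nonnegative coefficients, put $g^\circ=\sum_da_dx^d/d!$. We use three facts from Brändén and Huh (2020, Theorem 2.25, Example 2.26 and Corollary 3.8).

1. A Lorentzian polynomial has M-convex support. Each of its partial derivatives of degree two has a Hessian with at most one positive eigenvalue.
2. If $g$ is bivariate and its coefficients are log-concave, then $g^\circ$ is Lorentzian.
3. If $g_1^\circ$ and $g_2^\circ$ are Lorentzian, then so is $(g_1g_2)^\circ$.

Suppose first that there are finitely many variables $\xi_r$, each with finite support. Multiply $\sum_dP(d)x^{-d}$ by a monomial with sufficiently large exponents, and call the result $g$. It is a product of bivariate polynomials as in fact 2, so $g^\circ$ is Lorentzian.

The matrix in (a) is either zero or the Hessian of a degree-two derivative of $g^\circ$. This proves (a). Its $2\times2$ principal minors are then nonpositive, and M-convexity excludes gaps in the support along the directions $\mathbf e_i-\mathbf e_j$. This proves (b).

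In general, keep the first $r$ variables and condition each to lie in a growing finite interval. The resulting laws can be made to converge pointwise to $P$, and both conclusions are preserved under pointwise limits. ∎

## C Supplementary Information: proof of Lemma 6

The generating polynomial $\prod_{e=(i,j)}(p_ex_i+(1-p_e)x_j)$ of $D$ does not vanish when all its variables lie in the open upper half-plane. Differentiation and substitution of real values preserve this property, unless they give the zero polynomial (Wagner, 2011, Lemma 2.4).

Extract the coefficient specified by $\mathcal D$, and set $x_t=1$. This shows that the conditional generating polynomial of $D_s$ has only real roots. Its coefficients $a_l=\Pr(D_s=l\mid\mathcal D)$ are nonnegative, so they form the law of a sum of independent Bernoulli variables.

If $\sigma=0$, then $L=0$ and the bound on $\ell(L)$ is immediate. Assume $\sigma>0$. Let $\mu(\theta)$ be the mean of the law proportional to $a_l\exp(\theta l)$, which is again a Bernoulli sum. Its variance is $\mu'(\theta)$, and $|\mu''|\le\mu'$. Hence $\chi=\mu(\theta)-\mu$ has the sign of $\theta$ and satisfies (10).

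By (3), $\log L=\theta_{D_s}$, where $\theta_l=\log(a_{l-1}/a_l)$. At $\theta=\theta_l$, both $l-1$ and $l$ are modes of the tilted law. Every mode of a Bernoulli sum is within one of its mean (Darroch, 1964), so $\mu(\theta_l)\in[l-1,l]$. This also holds at the left endpoint of the support, where $\theta_l=-\infty$ and $\mu(\theta_l)=l$. The claim about $\chi$ follows.

Finally,
$$\mathbb E[\ell(L)\mid\mathcal D]=\sum_{l:\,a_l>0}(a_{l-1}+a_l)\tanh^2(\theta_l/2)\le2.$$
By (10),
$$\tanh(|\theta_l|/2)\le1-\exp(-|\theta_l|)\le\frac{1+\min\{|l-\mu|,\,|l-1-\mu|\}}{\sigma^2}.$$
So the sum is also at most $2(1+\sigma)^2/\sigma^4$. Using the first bound for $\sigma\le1$ and the second for $\sigma\ge1$ gives $16/(1+\sigma^2)$. ∎
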